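\documentclass[12pt, parskip=full]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\setkomafont{sectioning}{\normalfont\normalcolor\bfseries}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\PS}{\mathcal{P}(\mathcal{S})}
\newcommand{\bm}{\bar{m}}
\newcommand{\bp}{\bar{\pi}}
\newcommand{\bP}{\bar{\Pi}}
\newcommand{\eps}{\varepsilon}

\title{Local Convergence of the Myopic Adjustment Process towards Mixed Stationary Mean Field Equilibria}
\author{Claude}
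\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study when the myopic adjustment process of a mean field game with finite state and action space converges locally towards a stationary equilibrium at which several actions are optimal. For rates and rewards that are differentiable at the equilibrium, we give two first-order conditions that imply local exponential convergence, robustly under small errors and for any number of ties. For quasi-strict equilibria the conditions are sharp. They hold if and only if the convergence is robust, and also if and only if the equilibrium is exponentially stable in every game with the same rates whose rewards agree with the given ones to first order. Almost every constant perturbation of the rates and rewards of a continuously differentiable game has only quasi-strict equilibria. For such equilibria in games with at most three states, we reduce the conditions to finitely many inequalities.
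\end{abstract}

\section{Introduction}

Mean field games, which go back to \citet{LL} and \citet{HMC}, describe the strategic interaction of a continuum of small agents. Models with finitely many states are treated for example by \citet{GMS} and \citet{DGG}. If the action space is finite as well, then stationary equilibria exist and can often be computed, but existence is only guaranteed in mixed strategies \citep{N20}.

Such an equilibrium is a convincing prediction if agents with limited foresight find their way to it. This question of learning has been studied for fictitious play by \citet{CH} and \citet{Perrin}, and for myopic agents with diffusive dynamics by \citet{Mou}. For finite state and action spaces, \citet{N24} introduced the myopic adjustment process, in which the agents optimize at every moment as if the population distribution would never change again. Her local convergence theorem states that a \emph{strict} equilibrium, that is one with a unique optimal strategy, attracts nearby trajectories exponentially fast under an eigenvalue condition. She also shows, for games with two relevant strategies and under conditions on the two flows, that a trajectory converges or ends up in the set where both strategies are optimal. Recently, \citet{LWC} obtained global convergence results for a ride-hailing game with three locations by planar methods. To our knowledge, no general local convergence theorem covers mixed equilibria.

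The obstacle is that the process is discontinuous at a mixed equilibrium, so that it has no Jacobian there. Moreover, the ties in different states are coupled through the value function. We therefore linearize the decision problem of the agent. This yields two objects. The first is a piecewise constant differential inclusion, the \emph{tangent process}, which describes how the population reacts when the ties are broken. The second is a linear system that describes the slower motion along the set where the ties persist.

Our first result (Theorem~\ref{thm:suff}) is that the stability of these two objects implies local exponential convergence. It applies to any stationary equilibrium at which the data are differentiable, and it contains the local theorem of \citet{N24} as the case without ties. The convergence is robust: errors of size $\eta$ move the population only by $O(\eta)$.

Our main result (Theorem~\ref{thm:main}) is that the two conditions are also necessary for robust convergence at every \emph{quasi-strict} equilibrium, meaning that every equilibrium strategy uses all optimal actions. If they fail, then a change of the rewards that vanishes to first order destroys exponential stability. Thus, at these equilibria no condition on the first-order data can do better. Quasi-strictness is generic (Theorem~\ref{thm:generic}). For quasi-strict equilibria and continuously differentiable data, the conditions also imply that the strategies converge (Theorem~\ref{thm:strat}).

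We then make the conditions explicit. We give a sufficient criterion for any number of ties, a complete criterion for quasi-strict equilibria with at most two degrees of freedom in the mixing, and an application to congestion on arbitrary networks. All results are local. We do not claim that the conditions are necessary for the exponential stability of one given game without errors, and Example~\ref{ex:rps} shows that they are not.

The separation into a fast reaching phase and a slow sliding motion is classical in control theory. It is due to \citet{Anosov} for one switching surface and is developed in \citet{Fil} and \citet{Utkin}. The robustness of stable homogeneous inclusions, which is the idea of Lemma~\ref{lem:fast}, can be found in \citet{Fil} and \citet{Levant}. \citet{Simpson} gives a first-order reduction for equilibria of one of two smooth vector fields that lie on the switching surface. Our contributions are the reduction for arbitrary coupled ties, also with non-unique equilibrium strategies, and the converse, which rests on the steering argument in Lemma~\ref{lem:amp}.

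Section~\ref{sec:model} recalls the model. Section~\ref{sec:process} defines the process and its linearization. Section~\ref{sec:local} proves the convergence theorems and their converse, and Section~\ref{sec:criteria} contains the explicit criteria and examples. The proof of genericity is given in the appendix.

\section{Stationary Equilibria of Mean Field Games with Finite State and Action Space}
\label{sec:model}

We work in the model of \citet{DGG} and \citet{N20}. The states are $\St=\{1,\dots,S\}$ with $S>1$, the actions are $\Ac=\{1,\dots,A\}$, and $\PS$ is the simplex of population distributions. Given $m\in\PS$, an agent in state $i$ who chooses action $a$ jumps to $j\ne i$ at rate $Q_{ija}(m)\ge0$ and earns $r_{ia}(m)$ per unit of time. Rewards are discounted at rate $\beta>0$. We set $Q_{iia}=-\sum_{j\neq i}Q_{ija}$ and write $Q_{ia}$ for the row $(Q_{ija})_j$. State-dependent action sets are covered by turning a missing action into a copy of an available one with a smaller reward. The following assumption is in force throughout.

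\begin{assumption}\label{ass:cont}
The rates $Q$ are Lipschitz continuous and the rewards $r$ are continuous on $\PS$.
\end{assumption}

A stationary strategy $\pi=(\pi_{ia})$ assigns to each state a distribution on $\Ac$. It has the generator $Q^\pi_{ij}=\sum_a\pi_{ia}Q_{ija}$ and the rewards $r^\pi_i=\sum_a\pi_{ia}r_{ia}$. We put
\[
f^\pi(m)=Q^\pi(m)^Tm,\qquad V^\pi(m)=(\beta I-Q^\pi(m))^{-1}r^\pi(m).
\]
The velocity $f^\pi(m)$ lies in $T=\{x\in\R^S:\sum_ix_i=0\}$. Norms without an index are Euclidean.

We need some standard facts about a Markov decision process with action sets $\Ac_i$, generator rows $q_{ia}$ and rewards $c_{ia}$. Its value $h\in\R^S$ is the unique solution of the optimality equation
\[
\min_{a\in\Ac_i}\,(\beta h_i-c_{ia}-q_{ia}h)=0\qquad(i\in\St),
\]
see \citet{GHL}. We call the numbers $\beta h_i-c_{ia}-q_{ia}h\ge0$ the \emph{regrets}.

\begin{lemma}\label{lem:mdp}
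Let $u\in\R^S$ and let $\pi$ be a stationary strategy.
\begin{itemize}
\item[(i)] If $|\min_a(\beta u_i-c_{ia}-q_{ia}u)|\le\eps$ for all $i$, then $\|u-h\|_\infty\le\eps/\beta$.
\item[(ii)] Adding the array $(\beta u_i-q_{ia}u)_{i,a}$ to $c$ does not change the regrets. These arrays form a space of dimension $S$, and all regrets vanish if and only if $c$ belongs to it.
\item[(iii)] The value $h^\pi$ of $\pi$ satisfies $h-h^\pi=(\beta I-q^\pi)^{-1}g$, where $g_i$ is the average regret of $\pi$ in state $i$. The matrix $\beta(\beta I-q^\pi)^{-1}$ is stochastic, and its $i$-th diagonal entry is at least $\beta/(\beta+|q^\pi_{ii}|)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), note that $\beta(u-h)_i-q_{ia}(u-h)$ equals $\beta u_i-c_{ia}-q_{ia}u$ minus the regret of $a$. At a maximizer $i$ of $u-h$ we have $q_{ia}(u-h)\le0$, and we choose $a$ to attain the minimum in the hypothesis. At a minimizer we have $q_{ia}(u-h)\ge0$, and we choose $a$ with regret zero. For (ii), the new value is $h+u$, and the array determines $u$ since $\beta I-q^\pi$ is invertible. For (iii), average the definition of the regrets with respect to $\pi$. The matrix is the transition matrix at an independent exponential time with rate $\beta$, and the bound is the probability that no jump occurs before this time.
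\end{proof}

For fixed $m$, let $V^*(m)$ be the value for the data $Q(m)$ and $r(m)$, and let
\[
\ell_{ia}(m)=\beta V_i^*(m)-r_{ia}(m)-Q_{ia}(m)V^*(m)
\]
be the regrets. They are continuous by Lemma~\ref{lem:mdp}(i). The optimal actions in state $i$ are $O_i(m)=\{a:\ell_{ia}(m)=0\}$, and the optimal stationary strategies form the set $\Pi(m)$ of all $\pi$ that use only these actions.

\begin{definition}
A \emph{stationary equilibrium} is a pair $(\bm,\pi)$ with $\pi\in\Pi(\bm)$ and $f^\pi(\bm)=0$. We call $\bm$ an \emph{equilibrium distribution} and denote by $E$ the set of all its equilibrium strategies $\pi$. It is \emph{strict} if every $O_i(\bm)$ is a singleton. It is \emph{quasi-strict} if every $\pi\in E$ satisfies $\pi_{ia}>0$ for all $i\in\St$ and $a\in O_i(\bm)$.
\end{definition}

From now on $\bm$ denotes an equilibrium distribution, and we abbreviate
\[
O_i=O_i(\bm),\quad \bP=\Pi(\bm),\quad k=\sum_i(|O_i|-1),\quad b(\pi)=f^\pi(\bm),\quad L=\operatorname{span}b(\bP).
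\]
The polytope $\bP$ has dimension $k$. Let $U$ be the span of the differences of its elements, and let $B:U\to L$ be the linear part of the affine map $b$. If $\bm$ is quasi-strict, then $B$ is injective, since otherwise $E$ would contain a segment that reaches the relative boundary of $\bP$. In this case $E$ consists of one strategy $\bp$, the map $B$ is an isomorphism, and $k=\dim L\le S-1$.

As in finite games \citep{Har}, quasi-strictness is the typical case.

\begin{theorem}\label{thm:generic}
Let $Q$ and $r$ be continuously differentiable. For $p\in(0,\infty)^S$ and $c\in\R^{S\times A}$ consider the game with rates $Q_{ija}+p_j$ $(j\ne i)$ and rewards $r_{ia}+c_{ia}$. For Lebesgue almost every $(p,c)$, all equilibrium distributions of this game are quasi-strict.
\end{theorem}

\section{The Myopic Adjustment Process and Its Linearization}
\label{sec:process}

Following \citet{N24}, a \emph{trajectory} of the myopic adjustment process is an absolutely continuous function $m:[0,\infty)\to\PS$ with
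\[
\dot m(t)\in\{f^\pi(m(t)):\pi\in\Pi(m(t))\}\qquad\text{for almost all }t.
\]
By Filippov's selection lemma, the strategy $\pi(t)$ can be chosen measurable in $t$. Under Assumption~\ref{ass:cont} a trajectory exists for every initial condition \citep[Theorem 3.2]{N24}. Hence, a trajectory on a bounded interval can always be continued.

We also allow the agents to make small errors. For $\eta\ge0$, an \emph{$\eta$-trajectory} is an absolutely continuous function $m$ with values in $\PS$, together with a measurable $\pi(\cdot)$, such that almost everywhere
\[
\|\dot m-f^{\pi}(m)\|\le\eta\qquad\text{and}\qquad \pi_{ia}>0\ \Rightarrow\ \ell_{ia}(m)\le\eta .
\]
By Lemma~\ref{lem:mdp}(i), this includes the trajectories of all games whose data are uniformly within a fixed multiple of $\eta$ of $Q$ and $r$, for $\eta\le 1$.

\begin{definition}
We call $\bm$ \emph{robustly stable} if there are $\delta,C,c>0$ such that for all $\eta\in[0,\delta]$ every $\eta$-trajectory with $\|m(0)-\bm\|\le\delta$ satisfies
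\begin{equation}\label{eq:robust}
\|m(t)-\bm\|\le Ce^{-ct}\|m(0)-\bm\|+C\eta\qquad\text{for all }t\ge0.
\end{equation}
We call $\bm$ \emph{exponentially stable} if this holds for $\eta=0$.
\end{definition}

In the rest of the paper we assume the following.

\begin{assumption}\label{ass:diff}
The functions $Q$ and $r$ are differentiable at $\bm$, relative to $\PS$.
\end{assumption}

Let $J_\pi:T\to T$ be the derivative of $f^\pi$ at $\bm$. For $x\in T$, the \emph{linearized problem} is the decision process with action sets $O_i$, rates $Q(\bm)$ and rewards
\[
\rho_{ia}(x)=Dr_{ia}(\bm)x+\big(DQ_{ia}(\bm)x\big)V^*(\bm).
\]
We denote its value by $h(x)$, the value of $\pi\in\bP$ by $h^\pi(x)$, and its regrets by $\lambda_{ia}(x)$, $a\in O_i$. The directions in which all ties persist to first order form the set
\[
N=\{x\in T:\lambda(x)=0\}.
\]

\begin{lemma}\label{lem:lin}
The map $\lambda$ is Lipschitz continuous and positively homogeneous. The set $N$ is a subspace of codimension at most $k$ in $T$, and $\lambda(x+z)=\lambda(x)$ for $z\in N$. For $\pi\in\bP$ we have $h^\pi(x)=DV^\pi(\bm)x$. As $m=\bm+x$ tends to $\bm$,
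\begin{equation}\label{eq:expand}
f^\pi(m)=b(\pi)+J_\pi x+o(\|x\|),\qquad \ell_{ia}(m)=\lambda_{ia}(x)+o(\|x\|),
\end{equation}
uniformly in $\pi\in\bP$ and $a\in O_i$. For $a\notin O_i$, the regret $\ell_{ia}$ is bounded away from zero near $\bm$.
\end{lemma}

\begin{proof}
The claims on $\lambda$ and $N$ follow from Lemma~\ref{lem:mdp}(i) and (ii), since $\rho$ is linear and takes values in a space of dimension $S+k$. The formula for $h^\pi$ follows by differentiating $(\beta I-Q^\pi)V^\pi=r^\pi$ and using $V^\pi(\bm)=V^*(\bm)$. The expansion of $f^\pi$ and the last claim are clear.

Now let $u=V^*(\bm)+h(x)$. The expression $\beta u_i-r_{ia}(m)-Q_{ia}(m)u$ equals $\lambda_{ia}(x)+o(\|x\|)$ for $a\in O_i$, and it tends to $\ell_{ia}(\bm)>0$ for $a\notin O_i$. Its minimum over $a$ is therefore $o(\|x\|)$. By Lemma~\ref{lem:mdp}(i) we get $V^*(m)=u+o(\|x\|)$, which gives the expansion of $\ell_{ia}$.
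\end{proof}

At distance $\eps$ from $\bm$ and over times of order $\eps$, only the term $b(\pi)$ in the expansion of $f^\pi$ matters. This leads to the following process.

\begin{definition}
A \emph{tangent trajectory} is an absolutely continuous function $w:[0,\infty)\to L$, together with a measurable $\pi:[0,\infty)\to\bP$, such that almost everywhere
\[
\dot w=b(\pi)\qquad\text{and}\qquad\pi_{ia}\lambda_{ia}(w)=0\quad\text{for all }i\in\St,\ a\in O_i.
\]
\end{definition}

\begin{example}\label{ex:hub}
Let the states be $0,1,\dots,n$ and let $G$ be an $n\times n$ matrix. In state $0$ the agent earns nothing and chooses a state $a\in\{1,\dots,n\}$, to which he jumps at rate one. In state $j\ge1$ he earns $(Gm)_j=\sum_{l\ge1}G_{jl}m_l$ and returns to $0$ at rate one. The optimal actions are the maximizers of $(Gm)_a$.

Suppose that $\bp$ is a positive probability vector for which $G\bp$ has equal entries. Then $\bm=(1,\bp)/2$ is a quasi-strict equilibrium distribution. The tangent process is $\dot w=(0,\pi-\bp)/2$, where $\pi$ is supported on the maximizers of $(Gw)_a$. This is continuous-time fictitious play for the symmetric game $G$, written in terms of cumulative deviations from $\bp$.
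\end{example}

\section{Local Convergence}
\label{sec:local}

We consider two conditions, which depend only on the values and the derivatives of the data at $\bm$.
\begin{itemize}
\item[(C1)] We have $T=N\oplus L$, and every tangent trajectory converges to $0$.
\end{itemize}
If $T=N\oplus L$, then $P$ denotes the projection onto $N$ along $L$.
\begin{itemize}
\item[(C2)] There are $C,c>0$ such that $\|z(t)\|\le Ce^{-ct}\|z(0)\|$ for every solution in $N$ of
\begin{equation}\label{eq:slow}
\dot z=PJ_{\pi(t)}z,\qquad \pi:[0,\infty)\to E\text{ measurable}.
\end{equation}
\end{itemize}
If $E=\{\bp\}$, then (C2) says that all eigenvalues of
\[
Z=PJ_{\bp}|_N
\]
have negative real part. We first show that (C1) tolerates small errors.

\begin{lemma}\label{lem:fast}
Assume (C1). Then there are $\theta\in(0,1]$ and $K\ge1$ with the following property. Let $\kappa\ge0$, let $w:[0,t_1]\to L$ be absolutely continuous and let $\pi:[0,t_1]\to\bP$ be measurable, such that almost everywhere
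\begin{equation}\label{eq:pert}
\|\dot w-b(\pi)\|\le\theta\qquad\text{and}\qquad\pi_{ia}>0\ \Rightarrow\ \lambda_{ia}(w)\le\theta\max\{\kappa,\|w\|\}.
\end{equation}
Then $\|w(t)\|\le K\max\{\kappa,\|w(0)\|\}$ for all $t$, and $\|w(t)\|\le K\kappa$ for $t\ge K\|w(0)\|$.
\end{lemma}

\begin{proof}
Solutions of \eqref{eq:pert} have the Lipschitz constant $\Lambda=1+\max_{\bP}\|b\|$. We claim that there are $\theta$ and $\tau$ such that no solution on $[0,\tau]$ with $\kappa\le1$ and $\|w(0)\|=1$ satisfies $\|w\|>1/2$ throughout. Otherwise there is such a solution $(w_n,\pi_n)$ for $\theta=1/n$ and $\tau=n$. Along a subsequence, $w_n\to w$ locally uniformly and $\pi_n\to\pi$ in the weak-$*$ sense. Since $b$ is affine, $\dot w=b(\pi)$. Moreover,
\[
\int_0^t\pi_{ia}\lambda_{ia}(w)\,\mathrm ds=\lim_{n\to\infty}\int_0^t\pi_{n,ia}\lambda_{ia}(w_n)\,\mathrm ds=0 .
\]
So $w$ is a tangent trajectory with $\|w\|\ge1/2$, which contradicts (C1).

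If $w$ solves \eqref{eq:pert}, then $t\mapsto w(s+Rt)/R$ solves it with $\kappa/R$ in place of $\kappa$. Hence:
\begin{equation}\label{eq:half}
\text{if }\|w(s)\|=R>\kappa,\text{ then }\|w\|>R/2\text{ cannot hold on all of }[s,s+\tau R].
\end{equation}
Let $R>\kappa$ and $\|w(s)\|\le R$. Suppose that $\|w(t)\|>R$ for some $t>s$, and let $s'$ be the last time before $t$ at which $\|w\|=R$. Then $t-s'<\tau R$ by \eqref{eq:half}. Thus,
\[
\|w(t)\|\le(1+\Lambda\tau)R\qquad\text{for all }t\ge s .
\]
Taking $s=0$ and $R\downarrow\max\{\kappa,\|w(0)\|\}$ gives the first bound. If $t_1\ge2\tau\|w(0)\|$, then repeated use of \eqref{eq:half} shows that for every $R>\kappa$ there is an $s\le 2\tau\|w(0)\|$ with $\|w(s)\|\le R$. Letting $R\downarrow\kappa$ gives the second bound, with $K=\max\{1+\Lambda\tau,2\tau\}$.
\end{proof}

\begin{theorem}\label{thm:suff}
Let $\bm$ be an equilibrium distribution that satisfies Assumption~\ref{ass:diff}, (C1) and (C2). Then $\bm$ is robustly stable. In particular, all trajectories that start close to $\bm$ converge to $\bm$ exponentially fast.
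\end{theorem}

\begin{remark}
The proof uses Assumption~\ref{ass:diff} only through Lemma~\ref{lem:lin}. At a strict equilibrium with strategy $d$, the expansions \eqref{eq:expand} hold with $\lambda=0$ as soon as $f^d$ is differentiable at $\bm$. Then $L=\{0\}$, condition (C1) is void, and $Z$ is the Jacobian of $f^d$ restricted to $T$. \citet[Theorem 4.4]{N24} assumes that the Jacobian on $\R^S$ has the eigenvalue zero with eigenvector $\bm$ and that its other eigenvalues have negative real part. As $\R^S=T\oplus\R\bm$, these other eigenvalues are those of $Z$. So her theorem is the case $k=0$.
\end{remark}

The idea of the proof is that the component of $m-\bm$ in $L$ collapses almost at once. Afterwards the strategy may oscillate rapidly, but its averages have to be close to $E$, so that the component in $N$ follows \eqref{eq:slow}.

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Write $x=m-\bm$, $z=Px$ and $w=x-z$. By (C2) there are $K_1\ge1$ and $t^*>0$ such that every solution of \eqref{eq:slow} with $\|z(0)\|\le\|P\|$ satisfies $\|z(t)\|\le K_1$ for all $t$ and $\|z(t^*)\|\le1/4$. Put $K_2=K\|I-P\|$ and $K_3=K_1+K_2+1$.

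We claim that there is a $\gamma\in(0,1)$ such that for all $s\in(0,\gamma]$ every $\gamma s$-trajectory with $\|x(0)\|\le s$ satisfies
\begin{equation}\label{eq:step}
\|x(t)\|\le K_3s\quad\text{on }[0,t^*]\qquad\text{and}\qquad\|x(t^*)\|\le s/2 .
\end{equation}
Otherwise there are $s_n\le1/n$ and $(s_n/n)$-trajectories $(x_n,\pi_n)$ with $\|x_n(0)\|\le s_n$ that violate \eqref{eq:step}. Let $t_n$ be the first time in $[0,t^*]$ at which $\|x_n\|=K_3s_n$, and let $t_n=t^*$ if there is none. By Lemma~\ref{lem:lin}, for large $n$ we have $\pi_n\in\bP$ and, uniformly on $[0,t_n]$,
\begin{equation}\label{eq:xn}
\dot x_n=b(\pi_n)+J_{\pi_n}x_n+o(s_n),\qquad \pi_{n,ia}>0\ \Rightarrow\ \lambda_{ia}(w_n)=o(s_n).
\end{equation}
Since $b(\pi_n)\in L$, we get $\dot w_n=b(\pi_n)+O(s_n)$. So Lemma~\ref{lem:fast} applies with some $\kappa=o(s_n)$ and yields
\begin{equation}\label{eq:wn}
\|w_n\|\le K_2s_n+o(s_n)\quad\text{on }[0,t_n],\qquad \|w_n\|=o(s_n)\quad\text{on }[K_2s_n,t_n].
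\end{equation}

Furthermore, $\dot z_n=PJ_{\pi_n}(z_n+w_n)+o(s_n)$, so the functions $z_n(\min\{t,t_n\})/s_n$ are uniformly bounded and have a common Lipschitz constant. Along a subsequence they converge uniformly to some $z$, the times $t_n$ converge to some $t_\infty$, and $\pi_n\to\pi$ in the weak-$*$ sense. Because $J_\pi$ is linear in $\pi$, the estimates \eqref{eq:wn} give $\dot z=PJ_\pi z$ on $[0,t_\infty]$. Integrating \eqref{eq:xn} shows that $\int_0^tb(\pi_n)=O(s_n)$ for $t<t_\infty$. Hence, $b(\pi)=0$ almost everywhere on $[0,t_\infty]$, and $z$ solves \eqref{eq:slow} there.

It follows that $\limsup\|x_n(t_n)\|/s_n\le K_1+K_2<K_3$. Thus, for large $n$ the level $K_3s_n$ is not reached and $t_n=t^*$. Now \eqref{eq:wn} gives $\limsup\|x_n(t^*)\|/s_n\le1/4$. So $x_n$ satisfies \eqref{eq:step} for large $n$, a contradiction.

Finally, consider an $\eta$-trajectory with $\eta\le\gamma^2$ and $\|x(0)\|\le\gamma$, and put
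\[
s_j=\max\{2^{-j}\|x(0)\|,\ \eta/\gamma\}.
\]
If $s_0>0$, then \eqref{eq:step} shows by induction that $\|x(jt^*)\|\le s_j$ and that $\|x\|\le K_3s_j$ on $[jt^*,(j+1)t^*]$. This is \eqref{eq:robust}. If $s_0=0$, then \eqref{eq:step} with arbitrarily small $s$ gives $x=0$.
\end{proof}

With slightly more regularity, the agents become exactly indifferent after a short time, and the population then plays almost the equilibrium strategy.

\begin{theorem}\label{thm:strat}
Let $\bm$ be quasi-strict, let $Q$ and $r$ be continuously differentiable near $\bm$, and assume (C1) and (C2). Then there are $\delta,C>0$ such that every trajectory with $\|m(0)-\bm\|\le\delta$ satisfies, for almost all $t\ge C\|m(0)-\bm\|$,
\[
\Pi(m(t))=\bP\qquad\text{and}\qquad\|\pi(t)-\bp\|\le C\|m(t)-\bm\| .
\]
If $k=S-1$, then $m(t)=\bm$ for these $t$.
\end{theorem}

\begin{proof}
For $a\in O_i$ put
\[
y_{ia}(m)=r_{ia}(m)+Q_{ia}(m)V^{\bp}(m)-\beta V_i^{\bp}(m).
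\]
The map $y$ is continuously differentiable, vanishes at $\bm$, and takes values in the $k$-dimensional space of arrays with $\sum_a\bp_{ia}y_{ia}=0$ for all $i$. Its derivative at $\bm$ in direction $x$ is $\rho_{ia}(x)+Q_{ia}(\bm)h^{\bp}(x)-\beta h_i^{\bp}(x)$. By Lemma~\ref{lem:mdp}(ii), the rewards $Dy(\bm)x$ have the regrets $\lambda(x)$, and $\ker Dy(\bm)=N$. Since $T=N\oplus L$ and $\dim L=k$, the equation
\[
Dy(\bm)\psi(m)=y(m)
\]
defines a continuously differentiable map $\psi$ with values in $L$ and $D\psi(\bm)=I-P$.

Let $m=\bm+x$ be close to $\bm$. Consider the action sets $O_i$ and the rewards $y(m)$. With the rates $Q(m)$ the regrets are $\ell_{ia}(m)$, by Lemma~\ref{lem:mdp}(ii). With the rates $Q(\bm)$ they are $\lambda_{ia}(\psi(m))$. Both values are $O(\|\psi(m)\|)$, so Lemma~\ref{lem:mdp}(i) gives
\begin{equation}\label{eq:psi}
\ell_{ia}(m)=\lambda_{ia}(\psi(m))+O(\|x\|\,\|\psi(m)\|),\qquad a\in O_i.
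\end{equation}

By Theorem~\ref{thm:suff} the trajectory stays as close to $\bm$ as we wish if $\delta$ is small. The function $w=\psi(m)$ satisfies
\[
\dot w=b(\pi)+\big(D\psi(m)-D\psi(\bm)\big)b(\pi)+O(\|x\|).
\]
Together with \eqref{eq:psi}, this shows that Lemma~\ref{lem:fast} applies with $\kappa=0$. So $w(t)=0$ for $t\ge K\|w(0)\|$. For these $t$, \eqref{eq:psi} gives $\Pi(m(t))=\bP$, and $\dot w=0$ gives $\|b(\pi)\|\le\frac12\|b(\pi)\|+O(\|x\|)$. As $b(\pi)=B(\pi-\bp)$ and $B$ is injective, we obtain $\pi-\bp=O(\|x\|)$. If $k=S-1$, then $P=0$ and $\psi(m)=x+o(\|x\|)$, so $w=0$ forces $x=0$.
\end{proof}

We now come to the main result.

\begin{theorem}\label{thm:main}
Let $\bm$ be a quasi-strict equilibrium distribution that satisfies Assumption~\ref{ass:diff}. Then the following statements are equivalent.
\begin{itemize}
\item[(i)] Condition (C1) holds, and all eigenvalues of $Z$ have negative real part.
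\item[(ii)] The distribution $\bm$ is robustly stable.
\item[(iii)] The distribution $\bm$ is exponentially stable in every game with rates $Q$ and continuous rewards $\tilde r$ such that $\tilde r(m)-r(m)=o(\|m-\bm\|)$ as $m\to\bm$.
\end{itemize}
\end{theorem}

Note that $\bm$ may lie on the boundary of $\PS$, and that no rank or hyperbolicity condition is imposed on the derivatives.

The difficult case in the proof is a tangent trajectory that oscillates forever, possibly aperiodically, without growing or decaying. We have to make it grow, but we may only change the choice between almost optimal actions, and not the velocities. This is possible because a bounded trajectory has to use all tied actions, and so each state passes through indifference again and again.

\begin{lemma}\label{lem:amp}
Let $\bm$ be quasi-strict and suppose that (C1) fails. Then for every $n\ge2$ there are $\tau>0$, a measurable $\pi:[0,\tau]\to\bP$ and a solution $w:[0,\tau]\to L\setminus\{0\}$ of $\dot w=b(\pi)$ such that $\|w(\tau)\|\ge n\|w(0)\|$ and, almost everywhere,
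\[
\pi_{ia}(t)>0\ \Rightarrow\ \lambda_{ia}(w(t))\le\frac1n\min_{s\in[0,\tau]}\|w(s)\| .
\]
\end{lemma}

\begin{proof}
There is a tangent trajectory $(w,\pi)$ that does not converge to $0$. Indeed, if $N\cap L\ne\{0\}$, then we take a nonzero constant in $N\cap L$ and $\pi=\bp$. Otherwise $\dim L=k\ge\operatorname{codim}N$ gives $T=N\oplus L$, so the second part of (C1) fails.

Suppose that $\|w(t)\|>n\|w(s)\|$ for some $s<t$. Then the piece of $w$ between $t$ and the last earlier time with norm $\|w(t)\|/n$ has the required properties. Otherwise $\|w(t)\|\le n\|w(s)\|$ for all $s\le t$. As $w$ does not converge to $0$, there are then constants with
\[
0<R_0\le\|w(t)\|\le R_1\qquad\text{for all }t\ge0.
\]
We treat this case in three steps and put $\kappa=R_0^2/(4n^2R_1)$.

\emph{Step 1: All actions are used.} The integrals $\int_s^t(\pi-\bp)=B^{-1}(w(t)-w(s))$ are bounded uniformly in $s$ and $t$. Since $\bp_{ia}>0$, there is a $\tau_0$ such that on every interval $I$ of length $\tau_0$
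\begin{equation}\label{eq:used}
\int_I\pi_{ia}\,\mathrm dt\ge1\qquad\text{for all }i\in\St,\ a\in O_i .
\end{equation}

\emph{Step 2: Steering.} For such an interval let $\Sigma_I$ be the set of measurable $\sigma:I\to\bP$ with $\sigma_{ia}(t)=0$ whenever $\lambda_{ia}(w(t))>\kappa$. The set
\[
\mathcal R_I=\Big\{\int_I(\sigma-\pi)\,\mathrm dt:\sigma\in\Sigma_I\Big\}\subseteq U
\]
is convex, and it is compact by weak-$*$ compactness. We show that it contains a ball around $0$ whose radius does not depend on $I$.

Let $p\in U$ be a unit vector. Since $\sum_ap_{ia}=0$ for all $i$, there are a state $i$ and a partition of $O_i$ into nonempty sets $H$ and $H'$ such that $p_{ia}\ge p_{ia'}+c_0$ for $a\in H$ and $a'\in H'$. Here $c_0>0$ depends only on $S$ and $A$. Let $\Lambda_1>0$ be a common Lipschitz constant of the functions $t\mapsto\lambda_{ia}(w(t))$, and put
\[
\varphi(t)=\min_{a\in H}\lambda_{ia}(w(t)),\qquad I'=\{t\in I:\varphi(t)\le\kappa\}.
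\]
We claim that
\[
\int_{I'}\sum_{a\in H'}\pi_{ia}\,\mathrm dt\ge c_1:=\min\{1,\kappa/\Lambda_1\}.
\]
If $I'=I$, then this follows from \eqref{eq:used}. Otherwise $\varphi$ exceeds $\kappa$ somewhere in $I$, and by \eqref{eq:used} it also vanishes somewhere in $I$. So $0<\varphi<\kappa$ on a subset of $I$ of measure at least $\kappa/\Lambda_1$, and on this subset $\pi$ uses only actions of $H'$ in state $i$. This proves the claim.

Define $\sigma$ from $\pi$ by moving, at the times in $I'$, all the weight on $H'$ to the first action of $H$ that attains $\varphi(t)$. Then $\sigma\in\Sigma_I$ and $\langle p,\int_I(\sigma-\pi)\rangle\ge c_0c_1$. As $p$ was arbitrary, the separation theorem shows that $\mathcal R_I$ contains the ball of radius $c_0c_1$ in $U$.

\emph{Step 3: Amplification.} Let $I_j=[j\tau_0,(j+1)\tau_0]$. Since $B$ is an isomorphism and $w$ is bounded, Step 2 yields a $\gamma>0$ and strategies $\sigma_j\in\Sigma_{I_j}$ with
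\[
\int_{I_j}\big(b(\sigma_j)-b(\pi)\big)\,\mathrm dt=\gamma\,w((j+1)\tau_0)\qquad\text{for all }j\ge0 .
\]
For $\eps\in(0,1)$ put $\pi_j=(1-\eps)\pi+\eps\sigma_j$, and let $w_j$ solve $\dot w_j=b(\pi_j)$ on $I_j$ with $w_j(j\tau_0)=w(j\tau_0)$. Then $w_j-w=O(\eps)$ uniformly in $j$. Fix $\eps$ so small that $\|w_j\|\ge R_0/2$ and that all actions used by $\pi_j$ satisfy $\lambda_{ia}(w_j)\le2\kappa$. With $\chi=1+\eps\gamma$ we have
\[
w_j((j+1)\tau_0)=\chi\,w((j+1)\tau_0).
\]
Dilate the $j$-th piece by the factor $\chi^j$ in both space and time. This preserves the differential equation, and the dilated pieces fit together continuously. Concatenate the pieces $j=0,\dots,M-1$, where $M$ is minimal with $\chi^M\ge nR_1/R_0$. The resulting path has norm at least $R_0/2$ throughout, and its final norm is at least $nR_1\ge n\|w(0)\|$. The regrets of the actions used are at most
\[
2\kappa\chi^{M-1}\le2\kappa nR_1/R_0=R_0/(2n).\qedhere
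\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The games in (iii) have the same first-order data as the given one. So Theorem~\ref{thm:suff} shows that (i) implies (ii) and (iii).

Assume that (i) fails. For every $n\ge2$ we construct a solution $m_n=\bm+x_n$ of $\dot m=f^{\pi_n(t)}(m)$ on an interval $[0,t_n]$ such that $\mu_n=\min_t\|x_n(t)\|$ is positive and
\begin{equation}\label{eq:witness}
\|x_n(0)\|\le\frac1n,\qquad \|x_n(t_n)\|\ge ne^{-t_n/n}\|x_n(0)\|,\qquad \pi_{n,ia}>0\ \Rightarrow\ \ell_{ia}(m_n)\le\frac{\mu_n}{n}.
\end{equation}

For a given measurable strategy, the forward equation has a unique solution in $\PS$ for every initial distribution. So we only have to make sure that the initial points lie in $\PS$. Let $\mathcal C$ be the cone of all $x\in T$ with $x_j\ge0$ whenever $\bm_j=0$. It spans $T$, and $\bm+\eps x\in\PS$ for $x\in\mathcal C$ and small $\eps>0$. If $\bm_j=0$, then the affine function $b_j$ is nonnegative on $\bP$ and vanishes at the relative interior point $\bp$. So it vanishes on all of $\bP$, and therefore $L\subseteq\mathcal C$.

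\emph{Case 1: (C1) fails.} Take $(w,\pi,\tau)$ from Lemma~\ref{lem:amp} with $2n$ in place of $n$. Solve $\dot m=f^{\pi(t/\eps)}(m)$ on $[0,\eps\tau]$ with $m(0)=\bm+\eps w(0)$. The velocity is bounded, so $x=m-\bm=O(\eps)$. Then \eqref{eq:expand} gives, uniformly in $t\in[0,\tau]$ and for $a\in O_i$,
\[
x(\eps t)=\eps w(t)+O(\eps^2),\qquad\ell_{ia}(m(\eps t))=\eps\lambda_{ia}(w(t))+o(\eps).
\]
Hence, \eqref{eq:witness} holds for small $\eps$.

\emph{Case 2: (C1) holds, but $Z$ has an eigenvalue with nonnegative real part.} Since $L\subseteq\mathcal C$, the set $P\mathcal C$ lies in $N\cap\mathcal C$, and it spans $N$. So there is a $z_0\in N\cap\mathcal C$ for which $z(t)=e^{tZ}z_0$ does not converge to $0$. Choose $t_n$ with $\|z(t_n)\|\ge2ne^{-t_n/n}\|z_0\|$, and define $u(t)\in U$ by
\[
Bu(t)=-(I-P)J_{\bp}z(t).
\]
Then $\dot z=Bu+J_{\bp}z$. For small $\eps$ the strategy $\bp+\eps u(t)$ lies in $\bP$ on $[0,t_n]$. Solve the forward equation for this strategy with $m(0)=\bm+\eps z_0$. Gronwall's inequality first gives $x=O(\eps)$. Thus, $\dot x=\eps Bu+J_{\bp}x+o(\eps)$ by \eqref{eq:expand}, and a second application gives $x=\eps z+o(\eps)$ uniformly on $[0,t_n]$. Since $z(t)\in N\setminus\{0\}$, we have $\ell_{ia}(m)=o(\eps)$ for all $a\in O_i$, and \eqref{eq:witness} holds for small $\eps$.

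Now suppose that (ii) holds. Each $m_n$ can be continued to a $(\mu_n/n)$-trajectory on $[0,\infty)$. For large $n$, \eqref{eq:robust} and \eqref{eq:witness} give
\[
\|x_n(t_n)\|\le Ce^{-ct_n}\|x_n(0)\|+\frac{C\mu_n}{n}\le\frac{2C}{n}\|x_n(t_n)\|,
\]
which is impossible. So (ii) fails.

Finally, put
\[
\omega(s)=s\,\sup_{n\ge2}\frac1n\min\Big\{1,\frac{s}{\mu_n}\Big\},\qquad
\tilde r_{ia}(m)=r_{ia}(m)+\min\{\ell_{ia}(m),\,\omega(\|m-\bm\|)\}.
\]
The supremum is a uniform limit of continuous functions that vanish at $0$. Hence, $\tilde r$ is continuous and $\tilde r-r=o(\|m-\bm\|)$. The vector $V^*(m)$ also solves the optimality equation for $\tilde r$, and the new regrets are $\max\{\ell_{ia}-\omega,0\}$. Since $\omega(s)\ge\mu_n/n$ for $s\ge\mu_n$, every $m_n$ is an exact trajectory of the new game. By \eqref{eq:witness}, $\bm$ is not exponentially stable in this game. So (iii) fails.
\end{proof}

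\begin{remark}
In two situations the given game itself fails to be exponentially stable.

(a) Suppose that a deterministic $d\in\bP$ with $b(d)\neq0$ is the only optimal strategy of the linearized problem at $x=b(d)$. The solution of $\dot m=f^d(m)$ with $m(0)=\bm$ is $\bm+tb(d)+o(t)$. By \eqref{eq:expand}, $d$ is optimal along it for small $t>0$. So a trajectory leaves $\bm$.

(b) Suppose that $\bm$ is quasi-strict with positive entries, that the data are continuously differentiable near $\bm$, that $T=N\oplus L$, and that $Z$ has an eigenvalue with nonnegative real part. Take $\psi$ from the proof of Theorem~\ref{thm:strat}. Near $\bm$, the equation $D\psi(m)f^\pi(m)=0$ has a unique solution $\pi(m)\in\bP$, which is continuous in $m$. Solutions of $\dot m=f^{\pi(m)}(m)$ stay on the manifold $\{\psi=0\}$ if they start there, and then they are trajectories by \eqref{eq:psi}. This manifold is tangent to $N$, and on it $\dot z=Zz+o(\|z\|)$. Rescaling shows that exponential stability would imply exponential decay of $e^{tZ}$.
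\end{remark}

\section{Explicit Criteria}
\label{sec:criteria}

For a quasi-strict equilibrium, (C2) is an eigenvalue problem. Condition (C1) is of a different nature, since by Example~\ref{ex:hub} it includes a stability problem for fictitious play in arbitrary symmetric games. We start with a sufficient criterion in the spirit of evolutionary stability: if the population deviates to $\pi$, then the advantage of $\pi$ over $\bp$ should start to fall. The Lyapunov function is adapted from the one for best response dynamics in \citet{HS}.

\begin{theorem}\label{thm:ess}
Let $\bm$ be quasi-strict, and let $\nu\in[0,\infty)^S$ satisfy $\nu_i>0$ whenever $|O_i|\ge2$. Put
\[
g_\pi(x)=\big\langle\nu,\big(DV^\pi(\bm)-DV^{\bp}(\bm)\big)x\big\rangle .
\]
If $g_\pi(b(\pi))<0$ for all $\pi$ in the relative boundary of $\bP$, then (C1) holds.
\end{theorem}

\begin{proof}
Let $W(x)=\langle\nu,h(x)-h^{\bp}(x)\rangle=\max_{\pi\in\bP}g_\pi(x)$. By Lemma~\ref{lem:mdp}(iii), we have $W\ge0$ with equality exactly on $N$, and every $g_\pi$ vanishes on $N$. If $N\cap L\neq\{0\}$, then $b(\pi)\in N$ for some $\pi$ in the relative boundary, contrary to the hypothesis. So $T=N\oplus L$, and $W$ is positive on $L\setminus\{0\}$.

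Let $(w,\pi)$ be a tangent trajectory. For almost every $t$, the nonnegative function $s\mapsto W(w(s))-g_{\pi(t)}(w(s))$ vanishes at $s=t$ and is differentiable there. Hence,
\[
\frac{\mathrm d}{\mathrm dt}W(w(t))=g_{\pi(t)}\big(b(\pi(t))\big).
\]
If $w(t)\neq0$, then some action has positive regret, so $\pi(t)$ lies in the relative boundary. By compactness, the derivative is then at most a negative constant. Thus, $w$ reaches $0$ in finite time and stays there.
\end{proof}

In particular, a strong form of Lasry--Lions monotonicity yields (C1) if the agents are impatient enough. The threshold does not involve the number of states or ties.

\begin{corollary}
Let $Q$ be independent of $m$, let $r_{ia}(m)=c_{ia}+\phi_i(m)$, and put $q=\max_{i,a}|Q_{iia}|$. Let $\bm$ be quasi-strict and suppose that $\Phi=D\phi(\bm)$ satisfies
\[
\langle x,\Phi x\rangle\le-\gamma_1\|x\|_1^2\qquad\text{and}\qquad\|\Phi x\|_\infty\le\gamma_2\|x\|_1\qquad\text{for all }x\in T.
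\]
If $2q\gamma_2<(\beta+q)\gamma_1$, then $\bm$ is robustly stable if and only if all eigenvalues of $Z$ have negative real part.
\end{corollary}

\begin{proof}
We take $\nu=\bm$. This is allowed because the injectivity of $B$ forces $\bm_i>0$ whenever $|O_i|\ge2$. With $R^\pi=(\beta I-Q^\pi)^{-1}$ we have $DV^\pi(\bm)=R^\pi\Phi$ and $\beta\bm^TR^\pi=\bm^T+b(\pi)^TR^\pi$. Hence, $\beta g_\pi(x)=\langle b(\pi),R^\pi\Phi x\rangle$. By Lemma~\ref{lem:mdp}(iii), the absolute row sums of $\beta R^\pi-I$ are at most $2q/(\beta+q)$. Therefore,
\[
\beta^2g_\pi(b(\pi))\le\Big(-\gamma_1+\frac{2q\gamma_2}{\beta+q}\Big)\|b(\pi)\|_1^2<0\qquad\text{for }\pi\ne\bp .
\]
The claim follows from Theorems~\ref{thm:ess} and~\ref{thm:main}.
\end{proof}

For $k\le2$ we can decide (C1) completely. This covers all quasi-strict equilibria of games with at most three states. Let $\bm$ be quasi-strict and consider the following condition.
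\begin{itemize}
\item[(U)] No $\pi\in\bP\setminus\{\bp\}$ is optimal in the linearized problem at $x=b(\pi)$.
\end{itemize}
It is necessary for (C1) for every $k$, since otherwise $w(t)=tb(\pi)$ is a tangent trajectory.

Assume (U). Then $N\cap L=\{0\}$. So $\rho$ maps $L$ bijectively onto the $k$-dimensional quotient of all reward arrays by the arrays in Lemma~\ref{lem:mdp}(ii). Each class in this quotient contains exactly one array $-\lambda$ with $\min_a\lambda_{ia}=0$ for all $i$, namely the negative of its regrets. Hence, $w\mapsto\lambda(w)$ is a bijection from $L$ onto the set of these $\lambda$, and its inverse is the restriction of a linear map.

For $k=2$ it follows that the plane $L$ is tiled by $n\in\{3,4\}$ cones $\mathcal K_j$, each spanned by two independent vectors $\xi_{j-1}$ and $\xi_j$, with indices modulo $n$. In the interior of $\mathcal K_j$ a single deterministic strategy $d_j$ is optimal. On the open ray through $\xi_j$ exactly the mixtures of $d_j$ and $d_{j+1}$ are optimal. We write
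\[
b(d_j)=u_j\xi_j-v_j\xi_{j-1}.
\]
Given $N\cap L=\{0\}$, condition (U) says that $b(d_j)\notin\mathcal K_j$ and that the segment from $b(d_j)$ to $b(d_{j+1})$ misses the ray through $\xi_j$, for all $j$. The following is the classical return map analysis of planar piecewise constant systems \citep{Fil}, applied to the tangent process.

\begin{theorem}\label{thm:planar}
Let $\bm$ be quasi-strict. If $k=1$, then (C1) is equivalent to (U). If $k=2$, then (C1) holds if and only if (U) and the following two statements hold.
\begin{itemize}
\item[(a)] If all $u_j$ and $v_j$ are positive, then $\prod_ju_j<\prod_jv_j$.
\item[(b)] If all $u_j$ and $v_j$ are negative, then $\prod_j|v_j|<\prod_j|u_j|$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume (U). For $k=1$ it says that on both half-lines of $L$ the constant velocity points towards $0$, which gives (C1).

Let $k=2$. If $u_j,v_j>0$, then the velocity $b(d_j)$ carries $s\xi_{j-1}$ to $(su_j/v_j)\xi_j$ in time $s/v_j$. So if (a) fails, then there is a spiral that does not converge to $0$. The same holds for (b) with the opposite orientation.

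Conversely, assume (a) and (b), and consider a tangent trajectory on an interval on which $w\ne0$. At almost all times at which $w$ lies on one of the rays, its velocity is parallel to that ray. By (U) and compactness, it then points towards $0$ with a speed bounded from below. A trajectory in the interior of $\mathcal K_j$ reaches the boundary within time $O(\|w\|)$, because $b(d_j)\notin\mathcal K_j$.

If $w$ enters the interior of $\mathcal K_j$ from the ray through $\xi_{j-1}$, then $u_j>0$, and hence $v_j>0$ by (U). So it crosses to the ray through $\xi_j$. From there it cannot enter $\mathcal K_j$ again, since this would need $v_j<0$. The opposite orientation is symmetric. Thus, after an initial segment, $w$ consists of inward motions along rays and of crossings that all have the same orientation. Each crossing takes time $O(\|w\|)$ and changes the norm by a bounded factor. Either there are fewer than $n$ crossings, or all $u_j$ and $v_j$ have the same sign and every full turn contracts by a fixed factor less than one.

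In both cases there is a constant $C$ such that $\|w(t)\|\le C\|w(s)\|$ and $t-s\le C\|w(s)\|$ for all $s\le t$ in the interval. Hence, $w$ reaches $0$ in finite time and cannot leave it.
\end{proof}

\begin{example}\label{ex:rps}
In Example~\ref{ex:hub} take $n=3$ and the rock-paper-scissors rewards $(Gm)_j=\alpha m_{j-1}-\alpha'm_{j+1}$, where $\alpha,\alpha'>0$ and the indices run cyclically through $1,2,3$. Then $\bm=(\frac12,\frac16,\frac16,\frac16)$ and $N=\{x\in T:x_1=x_2=x_3\}$. From $\dot m_0=1-2m_0$ we get $Z=-2$.

Put $y=Gw$. While action $j$ is optimal, $y_{j+1}-y_j$ grows at rate $\alpha/2$ and $y_j-y_{j-1}$ grows at rate $\alpha'/2$. So (U) holds, and one turn multiplies $w$ by $(\alpha'/\alpha)^3$. By Theorems~\ref{thm:planar} and~\ref{thm:main}, $\bm$ is robustly stable if and only if $\alpha>\alpha'$. This is the threshold known for best response dynamics \citep{GH}.

For $\alpha=\alpha'$ the matrix $G$ is skew-symmetric. Along an exact trajectory, the function $W=\max_j(Gm)_j$ then satisfies
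\[
\dot W=m_0\langle\pi,G\pi\rangle-W=-W .
\]
Since $W+|m_0-\frac12|$ is comparable to $\|m-\bm\|$, the equilibrium is exponentially stable although (C1) fails. So statement (iii) of Theorem~\ref{thm:main} cannot be restricted to $\tilde r=r$.
\end{example}

Our last example has arbitrarily many ties, and its equilibrium strategy need not be unique.

\begin{example}
The states are providers, connected by a directed graph. A customer of provider $i$ earns $\phi_i(m_i)$. He may stay, or he may apply to a neighbour $j$ at cost $c_{ij}$ per unit of time, in which case he moves there at rate $\alpha>0$. Independently, at rate $\eps>0$ he is reassigned according to a distribution $\mu$.

Let $\bm$ be an equilibrium distribution with positive entries and $\phi_i'(\bm_i)<0$ for all $i$. Suppose that staying is optimal in every state and that some $\bp\in E$ uses all optimal actions. We show that $\bm$ is robustly stable, for every graph and every discount rate.

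Let $H$ be the graph of the optimal moves. Then $L$ consists of the vectors that sum to zero on each weakly connected component of $H$. With $p_i=\phi_i'(\bm_i)x_i$, the linearized optimality equation is
\[
(\beta+\eps)h_i=p_i+\eps\langle\mu,h\rangle+\alpha\max\Big\{0,\max_{(i,j)\in H}(h_j-h_i)\Big\}.
\]
The last term is nonnegative and vanishes at the maximizers of $h$ on a component. So $h$ and $p$ have the same maximizers on each component. It follows that $N$ consists of the $x\in T$ for which $p$ is constant on each component, and that $T=N\oplus L$.

Consider a tangent trajectory and a component on which $w(t)\ne0$. There $p$ takes both signs, so its set $X$ of maximizers is a proper subset of the component. No agent moves out of $X$, and all agents outside $X$ who have an edge of $H$ into $X$ apply to a provider in $X$. At least one edge joins $X$ and its complement, and $\bp$ gives positive probability to every edge and to staying. Since $b(\bp)=0$, the sum $\sum_{i\in X}\dot w_i$ is therefore at least a positive constant. For almost all $t$, each $p_i$ with $i\in X$ has the same derivative as $\max p$. Hence,
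\[
\frac{\mathrm d}{\mathrm dt}\max p=\sum_{i\in X}\dot w_i\Big/\sum_{i\in X}\frac{1}{\phi_i'(\bm_i)}
\]
is at most a negative constant. So $w$ reaches $0$ and stays there, which proves (C1).

Finally, $J_\pi x+\eps x\in L$ for all $\pi\in\bP$ and $x\in T$. Thus, \eqref{eq:slow} reads $\dot z=-\eps z$, and Theorem~\ref{thm:suff} applies.
\end{example}

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $Q^p$ denote the perturbed rates. The perturbed velocity is $f^\pi(m)+p-(\sum_jp_j)m$, so all equilibrium distributions have positive entries. Fix nonempty sets $\Ac_i\subseteq\Ac$. Let $X$ be the manifold of triples $(m,\pi,V)$ such that $m\in\PS$ has positive entries, $\pi$ has support exactly $\Ac_i$ in state $i$, and $V\in\R^S$. Put
\[
\Psi(m,\pi,V;p,c)=\Big(f^\pi(m)+p-\big(\textstyle\sum_jp_j\big)m,\ \big(\beta V_i-r_{ia}(m)-c_{ia}-Q^p_{ia}(m)V\big)_{i\in\St,\,a\in\Ac_i}\Big).
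\]
This map is continuously differentiable and takes values in $T\times\R^{\sum_i|\Ac_i|}$, which has the same dimension as $X$. Its derivative with respect to $(p,c)$ is onto: varying $p$ within $T$ controls the first component, and varying $c$ controls the second without changing the first. So its zero set is a $C^1$ manifold with the dimension of the parameter space. Sard's theorem, applied to the projection onto the parameters, shows that for almost every $(p,c)$ the zeros of $\Psi(\cdot\,;p,c)$ are isolated, and hence countable.

These zeros do not depend on the parameters $c_{ia}$ with $a\notin\Ac_i$. For such a pair $(i,a)$ and a given zero, the equation $\beta V_i-r_{ia}(m)-c_{ia}-Q_{ia}^p(m)V=0$ holds for only one value of $c_{ia}$. The set of parameters for which it holds at some zero is $\sigma$-compact, so it is a null set by Fubini's theorem.

We discard these null sets for the finitely many choices of $(\Ac_i)$ and $(i,a)$. Let $(m,\pi)$ be an equilibrium for one of the remaining parameters, and let $\Ac_i$ be the support of $\pi$ in state $i$. Then $(m,\pi,V^*(m))$ is a zero of the corresponding map $\Psi$, so no action outside $\Ac_i$ is optimal. Hence, every equilibrium strategy uses all optimal actions.
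\end{proof}

\begin{thebibliography}{99}

\bibitem[Anosov(1959)]{Anosov}
D.~V. Anosov. On stability of equilibrium states of relay systems. \emph{Avtomatika i Telemekhanika}, 20:135--149, 1959.

\bibitem[Cardaliaguet and Hadikhanloo(2017)]{CH}
P.~Cardaliaguet and S.~Hadikhanloo. Learning in mean field games: the fictitious play. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 23:569--591, 2017.

\bibitem[Doncel et~al.(2019)]{DGG}
J.~Doncel, N.~Gast, and B.~Gaujal. Discrete mean field games: existence of equilibria and convergence. \emph{Journal of Dynamics and Games}, 6:221--239, 2019.

\bibitem[Filippov(1988)]{Fil}
A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem[Gaunersdorfer and Hofbauer(1995)]{GH}
A.~Gaunersdorfer and J.~Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. \emph{Games and Economic Behavior}, 11:279--303, 1995.

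\bibitem[Gomes et~al.(2013)]{GMS}
D.~A. Gomes, J.~Mohr, and R.~R. Souza. Continuous time finite state mean field games. \emph{Applied Mathematics and Optimization}, 68:99--143, 2013.

\bibitem[Guo and Hern\'andez-Lerma(2009)]{GHL}
X.~Guo and O.~Hern\'andez-Lerma. \emph{Continuous-Time Markov Decision Processes}. Springer, 2009.

\bibitem[Harsanyi(1973)]{Har}
J.~C. Harsanyi. Oddness of the number of equilibrium points: a new proof. \emph{International Journal of Game Theory}, 2:235--250, 1973.

\bibitem[Hofbauer and Sandholm(2009)]{HS}
J.~Hofbauer and W.~H. Sandholm. Stable games and their dynamics. \emph{Journal of Economic Theory}, 144:1665--1693, 2009.

\bibitem[Huang et~al.(2006)]{HMC}
M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Communications in Information and Systems}, 6:221--252, 2006.

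\bibitem[Lasry and Lions(2007)]{LL}
J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Japanese Journal of Mathematics}, 2:229--260, 2007.

\bibitem[Levant(2005)]{Levant}
A.~Levant. Homogeneity approach to high-order sliding mode design. \emph{Automatica}, 41:823--830, 2005.

\bibitem[Li et~al.(2026)]{LWC}
Y.~Li, M.~Wang, and C.~Courcoubetis. Myopic best-response dynamics in ride-hailing mean-field games: convergence, multiplicity, and uniqueness. arXiv:2612.10945, 2026.

\bibitem[Mouzouni(2020)]{Mou}
C.~Mouzouni. On quasi-stationary mean field games models. \emph{Applied Mathematics and Optimization}, 81:655--684, 2020.

\bibitem[Neumann(2020)]{N20}
B.~A. Neumann. Stationary equilibria of mean field games with finite state and action space. \emph{Dynamic Games and Applications}, 10:845--871, 2020.

\bibitem[Neumann(2024)]{N24}
B.~A. Neumann. A myopic adjustment process for mean field games with finite state and action space. \emph{International Journal of Game Theory}, 53:159--195, 2024. Statements and theorem numbers refer to the 2020 preprint, arXiv:2008.13420.

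\bibitem[Perrin et~al.(2020)]{Perrin}
S.~Perrin, J.~P\'erolat, M.~Lauri\`ere, M.~Geist, R.~Elie, and O.~Pietquin. Fictitious play for mean field games: continuous time analysis and applications. \emph{Advances in Neural Information Processing Systems}, 33, 2020.

\bibitem[Simpson(2021)]{Simpson}
D.~J.~W. Simpson. On the stability of boundary equilibria in Filippov systems. arXiv:2101.04214, 2021.

\bibitem[Utkin(1992)]{Utkin}
V.~I. Utkin. \emph{Sliding Modes in Control and Optimization}. Springer, 1992.

\end{thebibliography}

\end{document}
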